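# One World is Enough! Bandits with General Constraints through the 2-Variation of Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandits with general long-term constraints are usually studied in two separate worlds. With stochastic inputs the learner can have no regret. With adversarial inputs it settles for a competitive ratio, or for a baseline that is feasible in every round. We show that these guarantees are cases of a single worst-case theorem. It is governed by the *upward 2-variation* of the baseline's costs: the largest Euclidean norm of its violations over a family of disjoint time intervals.

Take any algorithm with regret $r(T)$ and any tolerance $\Gamma\ge\max\{r(T),\sqrt T\}$. We obtain regret $2r(T)+1/2$ against every strategy of variation at most $\Gamma$, with violation $O(\Gamma\log^{3/2}T\,\log(mT))$ on each of the $m$ constraints. The inputs may be chosen by an adaptive adversary, and neither Slater's condition nor adaptive regret is needed.

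We also show that the 2-variation is the right quantity. Suppose the baseline is restricted by an arbitrary monotone system of bounds on its violations over intervals. With adversarial contexts, the optimal violation on an interval $I$ is then the largest 2-variation that those bounds allow on $I$, up to logarithmic factors and an additive $\sqrt{|I|}$.

## 1 Introduction

A learner acts for $T$ rounds under $m$ long-term constraints. In round $t$ it picks $x_t\in\mathcal X$ and then sees only its own reward $f_t(x_t)\in[0,1]$ and costs $\boldsymbol g_t(x_t)\in[-1,1]^m$. It wants a large total reward while each cumulative cost stays below zero, up to a small violation. Bandits with knapsacks (BwK) [2] is the case of budget constraints.

For adversarial inputs, no algorithm has sublinear violation and sublinear regret against the best strategy that is feasible on average [17]. The usual response is a *best-of-both-worlds* guarantee. Bernasconi, Castiglioni and Celli [4] obtain sublinear regret on stochastic inputs, and a $\rho/(1+\rho)$ fraction of the unconstrained optimum on adversarial ones. Here $\rho$ is the margin of a strategy that is strictly feasible in every round.

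This leaves a basic question open. A sample of stochastic inputs is itself a sequence that an adversary could have chosen, and yet it is easy. *Which property of a strategy's realized costs makes it possible to compete with that strategy, and how much violation does this require?*

### 1.1 Technical Challenges

A primal-dual analysis must bound $\sum_t\langle\boldsymbol\lambda_t,\boldsymbol g_t(\xi)\rangle$, the amount that the multipliers charge to the baseline $\xi$. If $\xi$ is feasible in every round, each term is nonpositive. If the costs are stochastic, the sum is a supermartingale.

Neither argument applies to a deterministic cost sequence that merely fluctuates as little as noise does. The adversary can make the learner's costs oscillate, which makes the multipliers oscillate, and then align the baseline's small fluctuations with them. This defeats dual gradient descent even when the primal regret is zero on every interval (Section 5.1). Bounding the size of the multipliers is therefore insufficient. We must also bound their oscillations, although these are driven by a primal algorithm that we treat as a black box.

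### 1.2 Contributions

We measure a cost sequence by its upward 2-variation (Definition 3.1). We build a dual algorithm whose charge to the learner is *quadratic* in the learner's variation. Its charge to any other strategy is at most the *product* of the two variations, up to logarithms. A no-regret learner cannot afford the difference, so its variation bounds itself.

This gives the main result (Theorem 7.1). Any no-regret algorithm can be made to compete with all strategies of variation at most $\Gamma$, while its own variation is $\widetilde O(\Gamma)$. The guarantees of [4] follow, with no dependence on $\rho$ in the error terms and only logarithmic dependence on $m$. The same theorem covers random-order and periodic inputs, window-feasible baselines [16], and the earth mover's benchmark [8]. We extend the last of these from one resource to many.

We then prove a matching lower bound (Theorem 4.1). It holds for every monotone system of interval bounds on the baseline, already with one constraint, two actions and $\rho=1$. Together, the two theorems answer the question above for contextual bandits with adversarial contexts.

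The results have three limits. The tolerance $\Gamma$ is an input. The bounds match only up to logarithmic factors. The lower bound uses contexts, so it rules out a better general reduction but does not exclude better bounds for particular action sets.

## 2 Related Work

**Best of both worlds.** The Lagrangian template of [14] was extended to general constraints in [10]. Weakly adaptive learners remove the need to know $\rho$ [9, 4]. For $K$ arms, [5] also removes Slater's condition in the stochastic case and obtains logarithmic dependence on $m$. These works analyze the two input models separately.

**Removing Slater's condition.** Exponential penalties give $\widetilde O(\sqrt T)$ bounds in online convex optimization, against baselines that are feasible in every round [20, 1] or in expectation [25]. Our doubling weights are a discrete form of this idea. Contextual bandits with constraints are studied in [21, 19], and online allocation with general constraints in [11].

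**Intermediate baselines.** Liakopoulos et al. [16] compete with decisions that are feasible on every window of length $w$. Their regret and violation bounds balance at $w^{1/3}T^{2/3}$.

The closest work is by Braverman et al. [8]. For one resource and a bounded reward-to-cost ratio, they pay $O(\sqrt D)$ extra regret against spending patterns within earth mover's distance $D$ of pacing. Such patterns have variation at most $2\sqrt D$. The converse fails: centered i.i.d. noise has variation $\widetilde O(\sqrt T)$, while its distance is of order $T^{3/2}$ with constant probability. Our lower bound builds on their use of random-walk rewards.

Specific input models are treated in [3] (ergodic and periodic), [6] (random order) and [22] (constraints close to a stationary reference).

**Other related works.** Lépingle [15] bounded the variation of martingales, and counting jumps at dyadic heights is a standard route to such bounds [7]. Vovk [23] mixes upcrossing strategies across scales to profit from rough price paths. Our bound on the baseline's charge is a one-sided form of Young's inequality [24] at its critical exponent. What we add is a single nonnegative price sequence that has both properties, and its use as a dual algorithm.

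## 3 Preliminaries

Let $T\ge2$, $[n]=\{1,\dots,n\}$, $[y]^+=\max\{y,0\}$ and $\ell=\lceil\log_2T\rceil+1$. An interval is a set of consecutive rounds.

In round $t$, an adversary who knows the past chooses $f_t:\mathcal X\to[0,1]$ and $\boldsymbol g_t:\mathcal X\to[-1,1]^m$. The learner may see a context, picks $x_t$, and collects $F_t=f_t(x_t)$ and $\boldsymbol G_t=\boldsymbol g_t(x_t)$. In Section 8.3 the collected values are noisy versions of these, with the same ranges. The proofs for Sections 6 and 7 apply unchanged in that case. We write

$$\mathrm{Rew}=\sum_{t\in[T]}F_t,\qquad V_i(I)=\sum_{t\in I}G_{t,i}.$$

For a strategy $\xi\in\Delta(\mathcal X)$, the values $f_t(\xi)$ and $\boldsymbol g_t(\xi)$ are expectations over $x\sim\xi$.

A constraint may apply to only some rounds. The *active* constraints are announced at the start of each round, and inactive ones have zero cost. Constraint $i$ is active at most $T_i$ times, for a known $T_i\in[T]$. In the standard model $T_i=T$.

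### 3.1 Baselines

**Definition 3.1.** The *upward 2-variation* of a finite sequence $\gamma$ is

$$\mathrm{Var}(\gamma)=\max_{I_1,\dots,I_k}\Bigg(\sum_{j}\Big(\Big[\sum_{t\in I_j}\gamma_t\Big]^+\Big)^2\Bigg)^{1/2},$$

where the maximum is over families of disjoint intervals.

Every interval sum is at most $\mathrm{Var}(\gamma)$. The functional is monotone, positively homogeneous and, by Minkowski's inequality, subadditive. It is unchanged by deleting zeros and does not grow under restriction to an interval.

Given tolerances $\Gamma=(\Gamma_1,\dots,\Gamma_m)$, our baseline is

$$\Xi_\Gamma=\big\{\xi:\mathrm{Var}\big((g_{t,i}(\xi))_t\big)\le\Gamma_i\ \text{ for all }i\big\},\qquad \mathrm{Opt}_\Gamma=\sup_{\xi\in\Xi_\Gamma}\sum_tf_t(\xi).$$

It is defined in hindsight, on the realized inputs. The costs of strategies outside $\Xi_\Gamma$ are unrestricted. The next proposition shows what the baseline contains. All omitted proofs are in the appendices.

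**Proposition 3.2.** *Let $\gamma\in[-1,1]^T$.*

1. *If $\gamma_t\le0$ for all $t$, then $\mathrm{Var}(\gamma)=0$.*
2. *Suppose each $\gamma_t$ has nonpositive conditional mean given the past, or $\gamma$ is a uniformly random ordering of numbers with nonpositive sum. Then $\mathrm{Var}(\gamma)\le\sqrt{2T\log(T^2/\delta)}$ with probability at least $1-\delta$.*
3. *If all interval sums are at most $w$, then $\mathrm{Var}(\gamma)\le\sqrt{wT}$. This applies when every window of length $w$ has nonpositive sum.*
4. *Suppose $\gamma_t\le e_t-e_{t-1}$, where $e_0=0$, $|e_t-e_{t-1}|\le1$ and $\sum_t|e_t|\le D$. Then $\mathrm{Var}(\gamma)\le2\sqrt D$.*
5. *A perturbation of $\ell_1$-norm $C$ increases $\mathrm{Var}(\gamma)$ by at most $C$.*

Item 4 is the benchmark of [8], with $e_t$ the cumulative gap between the strategy's spending and a sub-pacing pattern.

## 4 On Attainable Guarantees

A direct way to restrict a baseline is to bound its violation on each interval. We show that any such restriction leads to the 2-variation.

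A *tolerance system* is a function $\tau\ge0$ on intervals such that $\tau(J)\le\tau(I)$ whenever $J\subseteq I$. A sequence *obeys* $\tau$ if its sum on each interval $J$ is at most $\tau(J)$. Define

$$\tau^\sharp(I)=\max\big\{\mathrm{Var}(\gamma):\gamma\in[-1,1]^I\text{ obeys }\tau\big\}.$$

The lower bound uses the following *allocation problem*. The learner sees a context $z_t\in[0,1]$ and chooses $a_t\in\{-1,+1\}$. It pays cost $a_t$ and earns $(1+z_ta_t)/2$. Baselines are sequences of randomized actions, so $\mathcal X=\{-1,+1\}^T$. The reward and cost functions are known, and action $-1$ has margin $\rho=1$.

**Theorem 4.1 (Lower bound).** *Fix a tolerance system $\tau$ and a family $\mathcal I$ of disjoint intervals. There is a random context sequence, drawn in advance, and a baseline $\xi$ depending on it whose costs obey $\tau$, such that every algorithm satisfies*

$$2\,\mathbb E\Big[\sum_tf_t(\xi)-\mathrm{Rew}\Big]+\sum_{I\in\mathcal I}\mathbb E\big[[V(I)]^+\big]\ \ge\ \frac1{64}\sum_{I\in\mathcal I}\Big(\tau^\sharp(I)-\sqrt{3|I|}\Big).$$

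The value $\tau^\sharp(I)$ can be far larger than $\tau(I)$.

**Proposition 4.2.** *Let $\tau(I)=h(|I|)$, where $h$ is nondecreasing, $h(n)/n$ is nonincreasing and $h(1)\le1$. Then $\tau^\sharp(I)$ lies between $h^\sharp(|I|)/\sqrt3$ and $h^\sharp(|I|)$, where*

$$h^\sharp(N)=\max_{n\le N}h(n)\sqrt{N/n}.$$

For example, take $h(n)=\min\{n,w\}$ with $w\le T$. The baseline never violates by more than $w$, but $h^\sharp(T)=\sqrt{wT}$. The much weaker restriction $h(n)=\min\{n,\sqrt{wn}\}$ has the same $h^\sharp$.

A logarithmic loss is also unavoidable in general, even without contexts. The proof follows the phase constructions for adversarial BwK [14].

**Proposition 4.3.** *Let $K,\Gamma$ be positive integers with $K\Gamma\le T$, and let $R>0$ satisfy $4^KR\le\Gamma/2$. Consider $K$-armed instances in which every arm has variation at most $\Gamma$. An algorithm with expected regret at most $R$ on all of them has $\mathbb E[V([T])]\ge K\Gamma/2$ on one of them.*

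For $\Gamma\approx T^{3/4}$ and $R=\widetilde O(\sqrt T)$, this is $\Omega(\Gamma\log T)$.

## 5 Lagrangian Framework

We need only ordinary regret from the primal algorithm.

**Definition 5.1.** A *primal algorithm* is called on an adaptively chosen subsequence of the rounds. Before acting, it receives coefficients $\alpha_t\ge0$ and $\boldsymbol\beta_t\ge\boldsymbol0$ with $\alpha_t+\|\boldsymbol\beta_t\|_1\le1$. It has *regret $r$* if, with probability at least $1-\delta/\ell$, for every $n$ the set $S_n$ of its first $n$ calls satisfies

$$\sup_{x\in\mathcal X}\sum_{t\in S_n}\Big(\alpha_t\big(f_t(x)-F_t\big)-\big\langle\boldsymbol\beta_t,\boldsymbol g_t(x)-\boldsymbol G_t\big\rangle\Big)\le r(n).$$

We require that $r\ge0$ is nondecreasing and $r(n)/n$ is nonincreasing. Replacing $r(n)$ by $\min\{r(n),2n\}$, we may assume $r(T)\le2T$.

A constant $r$ is allowed. Hence any fixed-horizon high-probability bound against adaptive adversaries qualifies, by padding with zero utilities and a union bound over $n$. In the allocation problem, best responding gives $r=0$.

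### 5.1 Adaptivity is Not Enough!

The dual algorithm of [4] is gradient descent: $\lambda_1=0$ and $\lambda_{t+1}=[\lambda_t+\eta G_t]^+$. No guarantee on primal interval regret makes it sufficient for our baseline.

**Proposition 5.2.** *Let $1/T\le\eta\le1/8$. There are two instances with $m=1$ and $\rho=1$, and primal decisions that maximize $f_t(x)-\lambda_tg_t(x)$ in every round, with the following properties.*

- *On the first instance, $V([T])\ge1/(4\eta)$.*
- *On the second, the regret against an action of variation at most $\sqrt T$ is at least $T\sqrt\eta/32$.*

Thus every such step size loses $\Omega(T^{2/3})$ in regret or violation. The choice $\eta=T^{-1/2}$ has regret $\Omega(T^{3/4})$.

### 5.2 A Ladder of Queues

Gradient descent refunds its charge when a violation is later undone, so oscillating is free. We instead run one copy of it for each dyadic height, and reset a copy when it reaches its height. A reset makes the charge for that rise permanent.

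> **Algorithm 1: Ladder$(\Theta)$**
>
> Let $H$ be the least power of two with $H\ge\Theta$. Keep a queue $Q^b$ for each height $b\in\{1,2,4,\dots,H\}$, and a score. All start at zero. In each step:
>
> 1. Output $p=\Theta^{-2}\sum_bQ^b$, and receive $y\in[-1,1]$.
> 2. For each $b$, set $Q^b\leftarrow[Q^b+y]^+$. If now $Q^b\ge b$, *reset* $Q^b\leftarrow0$ and add $b^2$ to the score.
> 3. If the score is at least $\Theta^2$, stop. The run is *complete*.

Each constraint has a ladder and a weight. The weight doubles whenever a run is completed.

> **Algorithm 2: Primal-Dual Algorithm**
>
> For each $i$, set $\Theta_i=100\,\ell^{3/2}\Gamma_i$ and $w_i=1/m$, and start Ladder$(\Theta_i)$. Keep separate copies $j=0,1,2,\dots$ of the primal algorithm. In round $t$:
>
> 1. **Dual decision.** For each active $i$, set $\lambda_{t,i}=w_ip_i$, where $p_i$ is the output of its ladder. Set the other multipliers to zero.
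> 2. **Primal decision.** Let $j$ be the least nonnegative integer with $\|\boldsymbol\lambda_t\|_1\le2^j$. Call copy $j$ with coefficients $2^{-j-1}(1,\boldsymbol\lambda_t)$ and play its action.
> 3. **Primal update.** Pass the feedback to copy $j$.
> 4. **Dual update.** For each active $i$, feed $G_{t,i}$ to its ladder. If the run is complete, double $w_i$ and start a new Ladder$(\Theta_i)$.

If $\Theta_i>T$, the guarantee for constraint $i$ is trivial. We then run no ladder for it, keeping its multiplier at zero and its weight at $1/m$. A round takes one primal call and $O(m\log T)$ further operations.

## 6 Self-Bounding Lemma

The first lemma is deterministic. Part (c) says that a complete run charges the learner a constant. Part (d) says that the same prices charge much less to *every* sequence of much smaller variation, however it is aligned with them.

**Lemma 6.1 (Ladder lemma).** *Let $8\sqrt{\ell n}\le\Theta\le T$. Consider a run of Ladder$(\Theta)$, complete or not, with inputs $y_1,\dots,y_n$ and outputs $p_1,\dots,p_n$. Then:*

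- *(a) $0\le p_t\le4/\Theta$ for all $t$;*
- *(b) $\mathrm{Var}(y)\le3\Theta$;*
- *(c) $\sum_tp_ty_t\ge\frac12\mathbb 1[\text{the run is complete}]-\frac1{128}$;*
- *(d) $\sum_tp_t\gamma_t\le3\ell^{3/2}\,\mathrm{Var}(\gamma)/\Theta$ for every $\gamma\in\mathbb R^n$.*

To keep its Lagrangian regret small, the learner must make up this difference in charges with extra reward. Rewards are bounded, so the weights are bounded too. Let $\Phi_t$ be the value of $\sum_iw_i$ after round $t$, with $\Phi_0=1$.

**Lemma 6.2 (Self-bounding lemma).** *Suppose $\Gamma_i\ge\max\{r(T_i),\sqrt{T_i}\}$ for all $i$. With probability at least $1-\delta$, for every $\xi\in\Xi_\Gamma$ and every $t\in[T]$,*

$$\sum_{s\le t}\big(f_s(\xi)-F_s\big)+\frac{\Phi_t}4\le2r(T)+\frac12\qquad\text{and}\qquad\Phi_t\le22T.$$

The self-bounding lemma of [4] uses a strictly feasible strategy to push the multipliers down. Here no margin is needed, because large weights occur only when the learner is ahead of the baseline.

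## 7 General Guarantees

Let $\kappa(m)=300\,\ell^{3/2}\log_2(44mT)$.

**Theorem 7.1 (Main theorem).** *Let the primal algorithm have regret $r$, and let $\Gamma_i\ge\max\{r(T_i),\sqrt{T_i}\}$ for all $i$. Against any adaptive adversary, Algorithm 2 guarantees the following with probability at least $1-\delta$. If $\Xi_\Gamma\ne\emptyset$, then*

$$\mathrm{Rew}\ge\mathrm{Opt}_\Gamma-2r(T)-\tfrac12,$$

*and, for every constraint $i$ and every interval $I$,*

$$V_i(I)\le\mathrm{Var}\big((G_{t,i})_t\big)\le\kappa(m)\,\Gamma_i.$$

The regret bound depends on neither $\Gamma$ nor $m$. Since $\kappa$ is logarithmic in $m$, we can give every interval its own constraint and match Theorem 4.1.

**Theorem 7.2.** *For any tolerance systems $\tau_1,\dots,\tau_m$, there is an algorithm with the following guarantee, with probability at least $1-\delta$. Its regret is at most $2r(T)+\frac12$ against every strategy whose $i$-th costs obey $\tau_i$ for all $i$. If such a strategy exists, then for all $i$ and all intervals $I$,*

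$$V_i(I)\le\kappa(mT^2)\,\max\big\{\tau_i^\sharp(I),\ r(|I|),\ \sqrt{|I|}\big\}.$$

In the allocation problem this gives regret at most $1/2$ and violation $\widetilde O(\tau^\sharp(I)+\sqrt{|I|})$ on all intervals at once. By Theorem 4.1, any algorithm with that regret has worst-case expected positive violation at least $(\tau^\sharp(I)-\sqrt{3|I|})/64-1$ on any given $I$.

The two classical worlds follow from one choice of tolerance.

**Corollary 7.3.** *Let every $\Gamma_i$ equal $\Gamma_0=\max\{r(T),\sqrt{2T\log(mT^2/\delta)}\}$. In each case below, with probability at least $1-2\delta$, all violations are at most $\kappa(m)\Gamma_0$ and the stated reward bound holds.*

- *Adversarial inputs. If some $\xi^\circ$ has $g_{t,i}(\xi^\circ)\le-\rho\le0$ for all $t$ and $i$, then*
$$\mathrm{Rew}\ge\frac{\rho}{1+\rho}\sup_x\sum_tf_t(x)-2r(T)-\tfrac12.$$
- *I.i.d. or random-order costs. For any fixed $\xi$ that is feasible in expectation,*
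$$\mathrm{Rew}\ge\sum_tf_t(\xi)-2r(T)-\tfrac12.$$

For comparison, [4] has violation $\widetilde O(m^2r(T)/\rho)$ and additive reward loss $\widetilde O(m^2r(T)/\rho^2)$. It also requires a primal algorithm that is weakly adaptive and 2-scale-free.

Finally, the learner can be held to exactly the baseline's tolerance, at the price of a polylogarithmic competitive ratio. This applies even when $\rho=0$, where the ratio $\rho/(1+\rho)$ gives nothing.

**Corollary 7.4.** *Suppose some strategy has nonpositive costs in every round, and $\Gamma_i\ge\kappa(m)\max\{r(T_i),\sqrt{T_i}\}$ for all $i$. There is an algorithm that, with probability at least $1-\delta$, has $\mathrm{Var}((G_{t,i})_t)\le\Gamma_i$ for all $i$ and*

$$\mathrm{Rew}\ge\mathrm{Opt}_\Gamma/\kappa(m)-2r(T)-\tfrac12.$$

## 8 Applications

In this section all constraints share one tolerance $\Gamma$.

### 8.1 Bandits with General Constraints

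Let $\mathcal X=[K]$. Against an adaptive adversary, anytime EXP3-IX has regret $O(\sqrt{Kn}\log(K/\delta'))$ after $n$ rounds, with probability at least $1-\delta'$ [18, Theorem 1]. A union bound over $n$ gives $r(n)=O(\sqrt{Kn}\log(KT/\delta))$. We apply Theorem 7.1 with tolerance $\max\{\Gamma,r(T),\sqrt T\}$.

**Corollary 8.1.** *For every $\Gamma\ge0$ there is an efficient algorithm such that, with high probability, if $\Xi_\Gamma\ne\emptyset$ then its regret against $\mathrm{Opt}_\Gamma$ is $\widetilde O(\sqrt{KT})$ and its violation is $\widetilde O(\Gamma+\sqrt{KT})$.*

For baselines feasible on every window of length $w$, the violation is $\widetilde O(\sqrt{(w+K)T})$. This includes all strategies that are feasible over a period, when the costs have period $w$.

### 8.2 Bandits with Knapsacks

Let the consumptions be $c_{t,i}(x)\in[0,1]$, with a budget $B\le T$ for each resource and a void action that consumes nothing. Define $\mathrm{Opt}_\Gamma$ using the costs $c_{t,i}-B/T$.

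**Corollary 8.2.** *Let $\max\{r(T),\sqrt T\}\le\Gamma\le B/\kappa(m)$. There is an algorithm that, with probability at least $1-\delta$, exceeds no budget and earns*

$$\mathrm{Rew}\ge\Big(1-\frac{\kappa(m)\Gamma}{B}\Big)\mathrm{Opt}_\Gamma-2r(T)-\tfrac12.$$

The set $\mathcal X$ may be a class of time-varying strategies, as in [8]. Taking $\Gamma\ge2\sqrt D$ then covers the earth mover's benchmark for any number of resources.

### 8.3 Contextual Bandits with Constraints

We use the model of [21, 4]. The learner sees an adversarial context $z_t$ and picks one of $K$ actions. Its reward and costs have conditional means $\bar f(z_t,a)$ and $\bar g_i(z_t,a)$. For each of these $m+1$ functions, an online regression oracle predicts the mean at the played action with cumulative squared error at most $\mathrm{Err}$.

We take $\mathcal X=[K]^T$ and evaluate baselines by their means. Thus $\mathrm{Opt}_\Gamma$ is the value of the best *offline sequence* of randomized actions with variation at most $\Gamma$.

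**Corollary 8.3.** *Let $E=(m+1)\mathrm{Err}+\log(T/\delta)$ and $\Gamma\ge0$. There is an oracle-efficient algorithm such that, with probability at least $1-\delta$, if $\Xi_\Gamma\ne\emptyset$ then its regret against $\mathrm{Opt}_\Gamma$ is $O(\sqrt{KTE})$ and its violation is $\widetilde O(\Gamma+\sqrt{KTE})$. Theorem 7.2 holds with $r(n)=O(\sqrt{KnE})$.*

The allocation problem is the case $K=2$ and $\mathrm{Err}=0$. Hence the dependence on $\tau^\sharp$ is optimal in this model, up to logarithmic factors.

## References

[1] V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

[2] A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. *J. ACM*, 2018.

[3] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: dual mirror descent for online allocation problems. *Operations Research*, 2023.

[4] M. Bernasconi, M. Castiglioni, A. Celli. No-regret is not enough! Bandits with general constraints through adaptive regret minimization. arXiv:2405.06575, 2024.

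[5] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118, 2024.

[6] M. Bernasconi, A. Celli, R. Colini-Baldeschi, F. Fusco, S. Leonardi, M. Russo. Online learning in the random order model. arXiv:2510.02820, 2025.

[7] J. Bourgain. Pointwise ergodic theorems for arithmetic sets. *Publ. Math. IHÉS*, 1989.

[8] M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

[9] M. Castiglioni, A. Celli, C. Kroer. Online learning under budget and ROI constraints via weak adaptivity. arXiv:2302.01203, 2023.

[10] M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. *NeurIPS*, 2022.

[11] E. F. Chiefari, F. E. Stradi, M. Castiglioni, A. Marchesi. Online resource allocation with general constraints. arXiv:2605.10519, 2026.

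[12] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.

[13] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[14] N. Immorlica, K. A. Sankararaman, R. Schapire, A. Slivkins. Adversarial bandits with knapsacks. *J. ACM*, 2022.

[15] D. Lépingle. La variation d'ordre $p$ des semi-martingales. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.

[16] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious regret minimization: online optimization with long-term budget constraints. *ICML*, 2019.

[17] S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

[18] G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

[19] D. Sarkar, A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

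[20] A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

[21] A. Slivkins, K. A. Sankararaman, D. Foster. Contextual bandits with packing and covering constraints: a modular Lagrangian approach via regression. *COLT*, 2023.

[22] F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti. Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543, 2026.

[23] V. Vovk. Rough paths in idealized financial markets. *Lithuanian Math. J.*, 2011.

[24] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.

[25] K. Yu, J. Lee, D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026.

## A Omitted Proofs from Sections 3, 4 and 5

**Proof of Proposition 3.2.** Item 1 is immediate.

For item 2, use the Azuma–Hoeffding inequality, or Hoeffding's inequality for sampling without replacement [13]. With a union bound, every interval $I$ has sum at most $\sqrt{2|I|\log(T^2/\delta)}$ with probability at least $1-\delta$. Square these bounds and add them over disjoint intervals.

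For item 3, a positive interval sum is at most $\min\{w,|I|\}$, so its square is at most $w|I|$. Under the window condition, any interval splits into full windows and fewer than $w$ further rounds.

For item 4, interpolate $e$ linearly. Then $|e'|\le1$, and $\int_0^T|e|\le D$ by convexity of the absolute value. If $\gamma$ has sum $a>0$ on an interval, then $e$ rises by at least $a$ over the corresponding segment. On that segment,

$$\int|e|\ge\int|e|\,|e'|\ge\min_u\int_u^{u+a}|v|\,dv=a^2/4.$$

Adding over disjoint intervals gives $\mathrm{Var}(\gamma)^2\le4D$.

Item 5 follows from subadditivity and $\mathrm{Var}(\cdot)\le\|\cdot\|_1$. ∎

**Proof of Theorem 4.1.** Outside the intervals of $\mathcal I$, set $z_t=0$. We treat each $I\in\mathcal I$ separately, with independent randomness. The baseline is specified by its mean cost $\gamma_t^*\in[-1,1]$, which is zero unless stated otherwise.

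*Step 1: blocks.* Take a sequence $\gamma$ and disjoint intervals $I_j\subseteq I$, with sums $A_j>0$, that attain $\tau^\sharp(I)$. Discard those with $A_j<3$ and call the remaining ones blocks. A discarded interval has $A_j^2\le3|I_j|$. So the blocks satisfy

$$\Big(\sum_jA_j^2\Big)^{1/2}\ge\tau^\sharp(I)-\sqrt{3|I|}.\tag{1}$$

If there is no block, set $z_t=0$ on $I$. Then (2) and (3) below hold trivially.

Within a block, consider the running maximum of the partial sums of $\gamma$, including the empty sum. Let $u_t\in[0,1]$ be its increments. Their total is at least $A_j$. On a subinterval $J$ of the block, the running maximum rises by at most the largest sum of $\gamma$ over a possibly empty prefix of $J$. Since $\tau$ is monotone, $\sum_{t\in J}u_t\le\tau(J)$.

Cut the block just after the round in which the cumulative sum of $u$ first reaches $A_j/3$. The second part has $u$-mass at least $2A_j/3-1\ge A_j/3$. Scale $u$ on each part to get numbers $0\le v_t\le u_t/2$ that add up to $s_j=A_j/6$ on each part.

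*Step 2: contexts.* Draw independent uniform signs $\sigma_j$, and let $\Delta_j=s_j/(8\|s\|_2)$. On $I$, the context starts at $1/2$ and changes only at the cuts. At the cut of block $j$ it moves by $\sigma_j\Delta_j$ if it currently lies in $[1/4,3/4]$, and otherwise stays fixed.

This is a martingale with values in $[1/8,7/8]$. Since $\sum_j\Delta_j^2=1/64$, Kolmogorov's inequality shows that all moves take place with probability at least $3/4$.

*Step 3: the baseline.* Set $\gamma_t^*=-\sigma_jv_t$ on the first part of block $j$, and $\gamma_t^*=\sigma_jv_t$ on the second. Each full block sums to zero. Any interval $J\subseteq[T]$ meets at most two blocks partially, and each contributes at most $\tau(J)/2$. Hence $\gamma^*$ obeys $\tau$.

Block $j$ contributes $s_j\Delta_j$ to $\sum_tz_t\gamma_t^*$ if its move takes place, and zero otherwise. By (1),

$$\mathbb E\sum_{t\in I}z_t\gamma_t^*\ge\frac34\cdot\frac{\|s\|_2}8\ge\frac{\tau^\sharp(I)-\sqrt{3|I|}}{64}.\tag{2}$$

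*Step 4: the learner.* Let $z$ be the last context in $I$. Given the contexts up to $t\in I$ and the learner's randomness, $z$ has mean $z_t$. Therefore

$$\mathbb E\sum_{t\in I}z_ta_t=\mathbb E[z\,V(I)]\le\mathbb E\big[[V(I)]^+\big].\tag{3}$$

Twice the regret equals $\sum_tz_t(\gamma_t^*-a_t)$. Combining (2) and (3) over $I\in\mathcal I$ proves the theorem. ∎

**Proof of Proposition 4.2.** Let $N=|I|$. Disjoint subintervals of lengths $n_j$ satisfy $\sum_jh(n_j)^2\le N\max_{n\le N}h(n)^2/n$. This is the upper bound.

For the lower bound, fix $n\le N$. Alternate $n$ rounds of value $h(n)/n$ with $n$ rounds of value $-h(n)/n$. An interval of length $k$ has sum at most $\min\{k,n\}h(n)/n\le h(k)$. There are at least $N/(3n)$ full positive stretches, each with sum $h(n)$. ∎

**Proof of Proposition 4.3.** Use $K$ consecutive phases of length $\Gamma$. In phase $k$, arm $k$ has reward $4^{k-K}$ and cost $1$. All other rewards and costs are zero. Instance $k$ follows this input through phase $k$ and is zero afterwards.

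Let $N_k\le\Gamma$ be the expected number of plays of arm $k$ in phase $k$. It is the same in instances $k,\dots,K$. The regret bound on instance $k$ gives

$$N_k\ge\Gamma-\sum_{j<k}4^{j-k}\Gamma-4^{K-k}R\ge\Gamma-\frac\Gamma3-\frac\Gamma8\ge\frac\Gamma2.$$

On instance $K$, the expected violation is $\sum_kN_k$. ∎

**Proof of Proposition 5.2.** Both instances contain a safe action with reward $0$ and cost $-1$.

The first instance has one more action, with reward $1$ and cost $1$. The multiplier rises to $1/2$ and then stays at least $1/2-\eta$, without any projection. Thus $V([T])=\lambda_{T+1}/\eta\ge1/(4\eta)$.

For the second instance, let $n=\lfloor1/(8\eta)\rfloor$ and $\epsilon=(2n)^{-1/2}$. Then $1/16\le n\eta\le1/8$ and $\epsilon\ge2\sqrt\eta$. Add two actions $a$ and $b$ whose costs have period $4n$:

| Quarter of the period | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $g_t(a)$ | $1$ | $1$ | $-1$ | $-1$ |
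| $g_t(b)$ | $-\epsilon$ | $\epsilon$ | $\epsilon$ | $-\epsilon$ |

After the last full period, both costs are zero. Let $\lambda_t\in[0,1/4]$ be the multipliers produced by always playing $a$. Set

$$f_t(b)=\tfrac12,\qquad f_t(a)=\tfrac12+\lambda_t\big(g_t(a)-g_t(b)\big)\in[0,1].$$

Actions $a$ and $b$ have the same Lagrangian utility, which is at least $1/4$. The safe action has utility at most $1/4$. So playing $a$ is always a best response.

The cost of $b$ on an interval $I$ is at most $\epsilon\min\{|I|,2n\}\le\sqrt{|I|}$, so its variation is at most $\sqrt T$. Over one period,

$$\sum_t\lambda_tg_t(b)=2\epsilon\eta n^2\ge\epsilon n/8,\qquad\sum_t\lambda_tg_t(a)=-2n\eta\le0.$$

There are at least $T/(8n)$ full periods. The regret against $b$ is therefore at least $\epsilon T/64\ge T\sqrt\eta/32$. ∎

## B Proofs of Lemmas 6.1 and 6.2

**Proof of Lemma 6.1.** There are at most $\ell$ heights, since $\Theta\le T$. Let $Q_t^b$ be the value of queue $b$ at the start of step $t$, and let $q_t=\sum_bQ_t^b=\Theta^2p_t$.

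Let $n_b$ count the resets of queue $b$ in steps $1,\dots,n-1$. The run did not stop before step $n$, so

$$\sum_bb^2n_b<\Theta^2,\quad\text{and in particular}\quad n_H=0.\tag{4}$$

We use the following fact twice.

$(\ast)$ *Every interval on which $y$ sums to at least $b$ contains a reset of queue $b$.*

Indeed, without a reset the queue grows by at least the sum of its inputs, and so it would reach $b$.

*Part (a).* We have $0\le q_t\le\sum_bb<2H\le4\Theta$.

*Part (b).* Take disjoint intervals in $[n-1]$. By $(\ast)$, none has sum at least $H$, and at most $n_b$ have sum in $[b,2b)$. At most $n$ have sum in $(0,1)$. By (4), the variation of $y_1,\dots,y_{n-1}$ is at most $\sqrt{4\Theta^2+n}$. The last input adds at most $1$, and $\sqrt n+1\le\Theta$.

*Part (c).* For each $b$ and $t$,

$$(Q_{t+1}^b)^2+b^2\,\mathbb 1[\text{queue }b\text{ is reset at }t]\le\big([Q_t^b+y_t]^+\big)^2\le(Q_t^b)^2+2Q_t^by_t+1.$$

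Summing over $b$ and $t$ shows that $2\sum_tq_ty_t$ is at least the final score minus $\ell n$. Divide by $2\Theta^2$ and use $\ell n\le\Theta^2/64$.

*Part (d).* We decompose $q$ into nonincreasing pieces.

*Step 1: rises of $q$.* Every queue satisfies $Q_{t+1}^c\le[Q_t^c+y_t]^+$. By induction, for $s\le t$,

$$Q_t^c\le Q_s^c+\max_{s\le s'\le t}\sum_{k=s'}^{t-1}y_k.$$

If queue $b$ is not reset in steps $s,\dots,t-1$, the maximum is below $b$ by $(\ast)$. Summing over the heights $c$ then gives

$$q_t-q_s\le\ell b.\tag{5}$$

*Step 2: nested partitions.* For each height $b$, form a partition $\mathcal P_b$ of $[n]$ by cutting after every step $t<n$ in which a queue of height at least $b$ is reset. Let $\mathcal P_{1/2}$ be the partition into singletons. Then $\mathcal P_b$ refines $\mathcal P_{2b}$, and $\mathcal P_H$ has a single piece.

Let $M_b$ be the number of cuts of $\mathcal P_b$. We have $M_{1/2}\le n$, and $M_b\le\sum_{c\ge b}n_c$ for $b\ge1$. By (4),

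$$\sum_{b\ge1}b^2M_b\le\sum_cn_c\sum_{1\le b\le c}b^2\le\tfrac43\Theta^2.\tag{6}$$

Let $\mu_t^b$ be the minimum of $q_s$ over the steps $s\le t$ in the piece of $\mathcal P_b$ that contains $t$. Then $\mu^{1/2}=q$. Also $\mu^H=0$, because $q_1=0$. By (5), $q_t-\mu_t^b\le\ell b$ for $b\ge1$. Setting $d^b=\mu^b-\mu^{2b}$, we obtain

$$q=\sum_{b\in\{1/2,1,\dots,H/2\}}d^b.$$

*Step 3: one scale.* Fix a piece $J$ of $\mathcal P_b$. Let $\nu$ be the minimum of $q$ over the steps that precede $J$ in its enclosing piece of $\mathcal P_{2b}$, with $\nu=+\infty$ if there are none. On $J$ we have $\mu^{2b}=\min\{\nu,\mu^b\}$, so $d^b=[\mu^b-\nu]^+$.

Thus $d^b$ is nonnegative and nonincreasing on $J$. It is at most $q-\mu^{2b}\le2\ell b$, and it vanishes on the first piece of $\mathcal P_b$. Summation by parts gives

$$\sum_{t\in J}d_t^b\gamma_t\le2\ell b\max_{J'\text{ prefix of }J}\Big[\sum_{t\in J'}\gamma_t\Big]^+.$$

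Prefixes of different pieces are disjoint, and at most $M_b$ pieces contribute. By Cauchy–Schwarz,

$$\sum_td_t^b\gamma_t\le2\ell b\sqrt{M_b}\,\mathrm{Var}(\gamma).$$

*Step 4: all scales.* Summing over $b$, and using Cauchy–Schwarz with (6),

$$\sum_tq_t\gamma_t\le\ell\Big(\sqrt n+2\sqrt{4\ell/3}\;\Theta\Big)\mathrm{Var}(\gamma)\le3\ell^{3/2}\Theta\,\mathrm{Var}(\gamma).$$

Dividing by $\Theta^2$ completes the proof. ∎

**Proof of Lemma 6.2.** With probability at least $1-\delta$, copies $0,\dots,\ell-1$ all satisfy their regret bounds. We argue deterministically on this event, so $\xi\in\Xi_\Gamma$ may be chosen in hindsight. Lemma 6.1 applies to every run, because a run of constraint $i$ has at most $T_i$ steps and $\Theta_i\ge100\ell^{3/2}\sqrt{T_i}$.

We use induction on $t$. Assume $\Phi_{t-1}\le22T$, which holds for $t=1$. Weights never decrease. So for $s\le t$, Lemma 6.1(a) gives $\|\boldsymbol\lambda_s\|_1\le4\cdot22T/100\le T$. Hence only copies $0,\dots,\ell-1$ are called up to round $t$.

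Below, $w_i$ is the weight after round $t$, and all sums run over $s\le t$.

*Step 1: the two charges.* The complete runs of constraint $i$ have weights adding up to $w_i-1/m$. Including the current run, the weights add up to at most $2w_i$. By Lemma 6.1(c),

$$\sum_s\langle\boldsymbol\lambda_s,\boldsymbol G_s\rangle\ge\frac{\Phi_t-1}2-\frac{\Phi_t}{64}.\tag{7}$$

Along any run of constraint $i$, the costs of $\xi$ have variation at most $\Gamma_i$. By Lemma 6.1(d),

$$\sum_s\langle\boldsymbol\lambda_s,\boldsymbol g_s(\xi)\rangle\le\sum_i2w_i\cdot\frac{3\ell^{3/2}\Gamma_i}{\Theta_i}=0.06\,\Phi_t.\tag{8}$$

*Step 2: primal regret.* Suppose copy $j$ has been called $N_j\ge1$ times. After undoing the scaling, its regret against $\xi$ is at most $2^{j+1}r(N_j)$. For $j=0$ this is at most $2r(T)$.

For $j\ge1$, each round $s$ of copy $j$ has $2^{j+1}<4\|\boldsymbol\lambda_s\|_1$. Constraint $i$ is active in at most $\min\{N_j,T_i\}$ of these rounds, with a multiplier of at most $4w_i/\Theta_i$. Averaging over the $N_j$ rounds,

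$$2^{j+1}r(N_j)\le16\sum_i\frac{w_i}{\Theta_i}\cdot\frac{\min\{N_j,T_i\}}{N_j}\,r(N_j)\le16\sum_i\frac{w_i\,r(T_i)}{\Theta_i}\le\frac{0.16\,\Phi_t}{\ell^{3/2}}.$$

The middle inequality uses the monotonicity of $r$ when $N_j\le T_i$, and that of $r(n)/n$ otherwise. Adding over the copies,

$$\sum_s\Big(f_s(\xi)-F_s-\big\langle\boldsymbol\lambda_s,\boldsymbol g_s(\xi)-\boldsymbol G_s\big\rangle\Big)\le2r(T)+0.16\,\Phi_t.\tag{9}$$

*Step 3: conclusion.* Since $0.16+0.06+1/64<1/4$, inequalities (7)–(9) give

$$\sum_s\big(f_s(\xi)-F_s\big)\le2r(T)+\frac12-\frac{\Phi_t}4.$$

The left side is at least $-T$, and $r(T)\le2T$. Hence $\Phi_t\le20T+2\le22T$, which closes the induction. ∎

## C Omitted Proofs from Section 7

**Proof of Theorem 7.1.** The reward bound is Lemma 6.2 at $t=T$.

If $\Theta_i>T$, the variation bound holds because the variation is at most $T$. Otherwise, the weight $w_i$ starts at $1/m$ and stays at most $22T$. So constraint $i$ has at most $\log_2(44mT)$ runs. Each has variation at most $3\Theta_i$ by Lemma 6.1(b). Subadditivity gives

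$$\mathrm{Var}\big((G_{t,i})_t\big)\le3\Theta_i\log_2(44mT)=\kappa(m)\Gamma_i.\qquad∎$$

**Proof of Theorem 7.2.** For each $i$ and each interval $I$, create a constraint with costs $g_{t,i}\mathbb 1[t\in I]$. It is active on the $|I|$ rounds of $I$, and we give it tolerance $\max\{\tau_i^\sharp(I),r(|I|),\sqrt{|I|}\}$. There are at most $mT^2$ such constraints.

Adding up the multipliers of the constraints derived from $i$ leaves primal utilities of the original form, so $r$ is unchanged. By the definition of $\tau_i^\sharp$, a strategy whose costs obey the tolerance systems meets all the new tolerances. Apply Theorem 7.1. ∎

**Proof of Corollary 7.3.** For any $x$, mix $x$ with weight $\rho/(1+\rho)$ and $\xi^\circ$ with weight $1/(1+\rho)$, as in [4]. This strategy has nonpositive costs in every round, so its variation is zero. It earns at least a $\rho/(1+\rho)$ fraction of the reward of $x$.

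In the second case, Proposition 3.2(2) at confidence $\delta/m$ shows that $\xi\in\Xi_\Gamma$ with probability at least $1-\delta$. Both claims now follow from Theorem 7.1. ∎

**Proof of Corollary 7.4.** Run Algorithm 2 with tolerances $\Gamma_i/\kappa(m)$. Let $\xi^\circ$ have nonpositive costs in every round, and let $\xi\in\Xi_\Gamma$. The mixture with weight $1/\kappa(m)$ on $\xi$ and the rest on $\xi^\circ$ meets the reduced tolerances. It earns at least a $1/\kappa(m)$ fraction of the reward of $\xi$. Apply Theorem 7.1. ∎

## D Omitted Proofs from Section 8

**Proof of Corollary 8.2.** Let $\theta=1-\kappa(m)\Gamma/B\in[0,1]$. Run Algorithm 2 on the costs $c_{t,i}-\theta B/T$.

For $\xi\in\Xi_\Gamma$, mix $\xi$ with weight $\theta$ and the void action with weight $1-\theta$. The new costs of this mixture are $\theta(c_{t,i}(\xi)-B/T)$, which have variation at most $\Gamma$. Such a $\xi$ exists, since the void action belongs to $\Xi_\Gamma$.

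Theorem 7.1 gives the reward bound. It also bounds the total consumption of each resource by $\theta B+\kappa(m)\Gamma=B$. Consumptions are nonnegative, so no budget is exceeded at an earlier time either. ∎

**Proof of Corollary 8.3.** It suffices to construct a primal algorithm with $r(n)=O(\sqrt{KnE})$. All copies share the regression oracles, whose predictions we clip to the ranges of the rewards and costs.

In a given call, let $\bar u(a)=\alpha_t\bar f(z_t,a)-\langle\boldsymbol\beta_t,\bar{\boldsymbol g}(z_t,a)\rangle$. Let $\hat u$ be the same expression with the oracles' predictions. By [12, Lemma 3], the inverse-gap-weighted distribution $\pi$ computed from $\hat u$ with parameter $\zeta>0$ satisfies

$$\max_a\bar u(a)-\mathbb E_{a\sim\pi}\bar u(a)\le\frac{2K}\zeta+\frac\zeta4\,\mathbb E_{a\sim\pi}\big(\hat u(a)-\bar u(a)\big)^2.$$

Each copy uses $\zeta=\sqrt{Ks/E}$ in its $s$-th call.

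The coefficients add up to at most one. So $(\hat u(a)-\bar u(a))^2$ is at most $4$, and by Jensen's inequality it is at most the sum of the $m+1$ squared oracle errors. Its total over the played actions is therefore at most $(m+1)\mathrm{Err}$. By Freedman's inequality, the total of its conditional expectations is $O(E)$, with probability at least $1-\delta/(2\ell)$.

Summing the displayed inequality over the first $n$ calls gives $O(\sqrt{KnE})$. By Azuma–Hoeffding and a union bound over $n$, replacing $\mathbb E_{a\sim\pi}\bar u(a)$ with the collected utility adds $O(\sqrt{n\log(T/\delta)})$, with probability at least $1-\delta/(2\ell)$.

The comparison is with the best action in each round, so it holds against all of $[K]^T$. Theorem 7.1 with tolerance $\max\{\Gamma,r(T),\sqrt T\}$ and Theorem 7.2 now give the claims. ∎
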